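# A short proof of the LMI solution of Hilbert's 17th problem for ternary forms

Claude

*Autonomous unpublished manuscript*

## Abstract

De Klerk and Pasechnik showed that a positive semidefinite (p.s.d.) ternary form of degree $2m$ can be written as a sum of squares of rational functions, with denominators of degree at most $3m^2/2$, by solving systems of linear matrix inequalities (LMIs) of dimensions polynomial in $m$. Their argument quotes Hilbert's 1893 theorem that, for $m\ge2$, the form becomes a sum of squares after multiplication by a suitable nonzero form of degree $2m-4$.

We give a short proof of their result that includes the existence of this multiplier. Beyond linear algebra and elementary convexity, it uses only the theorems of Bézout and Max Noether on two plane curves, and it needs no general position argument. One system of LMIs of dimensions $O(m^4)$ suffices, any solution of it will do, and the denominators have degree at most $(m-1)^2$.

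**Keywords:** Ternary forms; Sums of squares; Hilbert's 17th problem; Semidefinite programming

## 1. Introduction

A sum of squares (s.o.s.) is the most direct certificate that a real polynomial takes no negative values. Hilbert's 17th problem, settled by Artin [1], asked whether every p.s.d. form $p$ has such a certificate of the shape

$$p=\sum_{j=1}^N \frac{q_j^2}{r_j^2}, \tag{1}$$

with real forms $q_j$ and $r_j\neq0$. Denominators are needed already in three variables, as Motzkin's sextic $z^6+x^4y^2+x^2y^4-3x^2y^2z^2$ shows [10].

Hilbert [9] had solved the ternary case in 1893, and de Klerk and Pasechnik turned his solution into an algorithm. Their main result [6, Theorem 1] concerns a p.s.d. ternary form of degree $2m$. It says that (1) can be found by solving at most $m/4$ systems of LMIs of dimensions polynomial in $m$, with denominators of degree at most $3m^2/2$. The hard part, that these systems have nontrivial solutions, is quoted there from Hilbert. The purpose of this note is to prove the whole statement, that part included, by a short argument.

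From now on all forms are ternary, they are real unless called complex, and $p\ne0$. Let $v_d$ be the column vector of all monomials of degree $d$, and put

$$e=e(m)=\lfloor (m-1)^2/4\rfloor .$$

For $p$ of degree $2m$, consider the following system in two symmetric matrices $A$ and $B$:

$$p\cdot v_e^TAv_e=v_{e+m}^TBv_{e+m},\qquad \operatorname{Tr}A=1,\qquad A\succeq0,\quad B\succeq 0. \tag{2}$$

**Theorem 1.** *Let $p$ be a p.s.d. ternary form of degree $2m\ge2$. Then (2) is a feasible system of LMIs of dimensions $O(m^4)$. Each of its solutions yields a decomposition (1) whose denominators $r_j^2$ have degree at most $(m-1)^2$.*

**Corollary 1.** *A ternary form $p$ of degree $2m\ge2$ is p.s.d. if and only if (2) is feasible.*

**Remark 1.** Theorem 1 contains [6, Theorem 1]. The count $m/4$ there has to be rounded up when $m<4$, since one system is used in [6] already for sextics. The degree bound in Theorem 1 is Hilbert's; better ones are proved in [3].

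The substance of Theorem 1 is the following statement. Its existence part is due to Hilbert [8,9], and its LMI formulation is [6, Theorem 2].

**Theorem 2.** *Let $p$ be a p.s.d. ternary form of degree $2m\ge4$. There is a nonzero p.s.d. form $q$ of degree $2m-4$ such that $pq$ is a s.o.s. of forms. Such a $q$ can be found by solving one system of LMIs of dimensions $O(m^2)$.*

Blekherman [2] gave a proof of Hilbert's result that is much simpler than the original. Blekherman, Smith and Velasco [4] and Blekherman, Sinn, Smith and Velasco [3] extended the approach to other varieties. We take our starting point from these papers. If $q$ does not exist, some linear functional is positive on nonzero squares and zero on multiples of $p$. One then intersects the curve $p=0$ with an auxiliary curve $h=0$ and uses the fact that the intersection consists of conjugate pairs. The idea of obtaining $h$ from a single complex zero of $p$ appears in [3], which is the closest work to ours.

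Those proofs go on to make the intersection transversal, expand the functional in point evaluations, and count signs of eigenvalues. We omit all three steps. Instead we pass a complex curve $f=0$ through half of the intersection and one further point, and find that the functional vanishes on the sum of two squares $f\bar f$. Section 4 compares the arguments in more detail.

Theorem 2 is proved in Section 3. We first deduce Theorem 1 from it, by Hilbert's iteration.

*Proof of Theorem 1 and Corollary 1.* We claim that for each p.s.d. form $p$ of degree $2m\geq0$ there is a nonzero s.o.s. $D$ of degree $2e(m)$ such that $pD$ is a s.o.s. For $m\le1$ take $D=1$. For $m\ge2$ take $q$ from Theorem 2. By induction there is a nonzero s.o.s. $D'$ of degree $2e(m-2)$ such that $D=qD'$ is a s.o.s. Then $pD=(pq)D'$ is a product of two s.o.s., hence a s.o.s. Since $(m-1)^2-(m-3)^2=4(m-2)$, we have

$$\deg D=2(m-2)+2e(m-2)=2e(m).$$

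This proves the claim.

Gram matrices of $D$ and $pD$ (see Section 2.2), divided by the trace of the first, solve (2). The system has matrices of orders $\binom{e+2}{2}$ and $\binom{e+m+2}{2}$, and it has $\binom{2e+2m+2}{2}+1$ linear equations. All these numbers are $O(m^4)$.

Now let $p$ be any form of degree $2m$, and let $(A,B)$ be any solution of (2). Factoring $A$ and $B$ gives $D:=v_e^TAv_e=\sum_i a_i^2$ and $pD=\sum_j b_j^2$. Here $D\neq0$ because $\operatorname{Tr}A=1$. Hence

$$p=\sum_{i,j}\frac{(a_ib_j)^2}{D^2},\qquad \deg D^2=4e\le (m-1)^2. \tag{3}$$

In particular $p\ge0$ on the dense set where $D\neq0$, so $p$ is p.s.d. $\square$

## 2. Preliminaries

### 2.1. Linear matrix inequalities

For a real symmetric matrix $X$, we write $X\succeq0$ if $X$ is positive semidefinite. As in [6], a *system of LMIs* consists of the condition $X\succeq0$ and finitely many affine linear equations in the entries of $X$. Its *dimensions* are the order of $X$ and the number of equations. System (2) has this shape: take $A$ and $B$ to be the diagonal blocks of $X$, and compare coefficients.

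We use the following case of the separation theorem [11, Section 11].

**Separation.** *If a nonempty compact convex set $K$ in a finite-dimensional real vector space is disjoint from a linear subspace $L$, then some linear functional is zero on $L$ and positive on $K$.*

### 2.2. Forms

Let $H_d$ be the space of real forms of degree $d$. Its dimension is $(d+1)(d+2)/2$. A form is *positive definite* if it is positive on $\mathbb R^3\setminus\{0\}$. For a complex form $f=a+ib$ with $a,b\in H_d$, we put $\bar f=a-ib$, so that $f\bar f=a^2+b^2$.

A matrix $G$ satisfies $G\succeq0$ exactly when $G=\sum_j u_ju_j^T$ for some real vectors $u_j$, and then $v_d^TGv_d=\sum_j(u_j^Tv_d)^2$. So the s.o.s. in $H_{2d}$ are the forms $v_d^TGv_d$ with $G\succeq0$. One calls $G$ a *Gram matrix* of the form [5]. The set

$$K_d=\{v_d^TGv_d \mid G\succeq0,\ \operatorname{Tr}G=1\}$$

is compact and convex, and it does not contain $0$. The s.o.s. in $H_{2d}$ are the nonnegative multiples of its elements, so they form a closed set.

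### 2.3. Plane curves

Let $p$ and $h$ be nonconstant real forms without a common factor. It does not matter whether we mean real or complex factors, since the greatest common divisor of real forms can be taken real. Let $Z$ be the set of their common zeros in the complex projective plane.

For $P\in Z$, dehomogenize by setting to $1$ a coordinate that is nonzero at $P$. Let $\mathcal O_P$ be the ring of complex rational functions defined at $P$. The *intersection multiplicity* is $\mu_P=\dim_{\mathbb C}\mathcal O_P/(p,h)$. Let $I_P$ be the set of complex forms whose image in $\mathcal O_P/(p,h)$ is zero. When $\mu_P=1$, these are simply the forms vanishing at $P$.

Three properties are immediate from the definitions:

* In each degree, membership in $I_P$ amounts to at most $\mu_P$ homogeneous linear conditions over $\mathbb C$.
* The product of an element of $I_P$ with any complex form lies in $I_P$.
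* Since $p$ and $h$ are real, conjugation preserves $Z$ and maps $I_P$ onto $I_{\bar P}$, and $\mu_{\bar P}=\mu_P$.

We need two textbook theorems. Both hold for arbitrary nonconstant complex forms without a common factor, and neither involves positivity.

**Bézout's theorem** [7, Section 5.3]. *The set $Z$ is finite, and $\sum_{P\in Z}\mu_P=\deg p\cdot\deg h$.*

**Noether's theorem** [7, Section 5.5]. *If a complex form $F$ lies in $I_P$ for every $P\in Z$, then $F=pq+hk$ for complex forms $q$ and $k$ of degrees $\deg F-\deg p$ and $\deg F-\deg h$.*

## 3. Multipliers and LMIs

Throughout this section $m\ge2$ and $d=2m-2$. Thus $p$ has degree $d+2$, and we seek $q\in H_{d-2}$ with $pq\in K_d$.

The first lemma imitates the classical factorization of a positive polynomial in one variable as $f\bar f$, where $f$ takes one root from each conjugate pair.

**Lemma 1.** *Let $p\in H_{d+2}$ be positive definite, let $h\in H_d$ be nonzero and have no common factor with $p$, and let $\zeta\in\mathbb C^3$. Then there is a nonzero complex form $f$ of degree $d$ such that $f(\zeta)=0$ and*

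$$f\bar f=pq+hk\qquad\text{for some } q\in H_{d-2},\ k\in H_d. \tag{4}$$

*Proof.* As $p$ is positive definite, $Z$ has no real point, so it splits into conjugate pairs. Let $Y$ consist of one point from each pair. By Bézout's theorem, $\sum_{P\in Y}\mu_P=d(d+2)/2$.

Require that $f(\zeta)=0$ and that $f\in I_P$ for all $P\in Y$. The number of linear conditions is at most

$$\frac{d(d+2)}2+1<\frac{(d+1)(d+2)}2, \tag{5}$$

so there is a solution $f\ne0$ of degree $d$.

For $P\in Y$ we have $f\in I_P$ and $\bar f\in I_{\bar P}$. Therefore $f\bar f\in I_P$ for all $P\in Z$. Noether's theorem gives (4) with complex $q$ and $k$. Since $f\bar f$, $p$ and $h$ are real, we may replace $q$ and $k$ by their real parts. $\square$

**Lemma 2.** *If $p\in H_{d+2}$ is positive definite and irreducible over $\mathbb R$, then $pH_{d-2}$ meets $K_d$.*

*Proof.* Suppose not. By separation, there is a linear functional $\ell$ on $H_{2d}$ that is zero on $pH_{d-2}$ and positive on all nonzero squares. Then $(a,b)\mapsto\ell(ab)$ is an inner product on $H_d$.

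Choose $\zeta\in\mathbb C^3\setminus\{0\}$ with $p(\zeta)=0$. The subspace

$$W=\{k\in H_d\mid k(\zeta)=0\}$$

is proper, as it misses one of $x^d,y^d,z^d$. Choose a nonzero $h\in H_d$ orthogonal to $W$. Then $h\notin W$, that is, $h(\zeta)\neq0$. Also $h$ has no common factor with $p$, because $p$ is irreducible and has larger degree.

Take $f=a+ib$, $q$ and $k$ from Lemma 1. Evaluating (4) at $\zeta$ gives $h(\zeta)k(\zeta)=0$, so $k\in W$. Hence

$$0<\ell(a^2+b^2)=\ell(pq)+\ell(hk)=0,$$

a contradiction. $\square$

*Proof of Theorem 2.* Call a nonzero form $q$ a *multiplier* of $p$ if $pq$ is a s.o.s.

First let $p$ be positive definite. We find a multiplier of degree $2m-4$ by induction on $m$. If $p$ is irreducible over $\mathbb R$, use Lemma 2. Otherwise $p$ is a product of two nonconstant real forms. They have no zeros on the connected set $\mathbb R^3\setminus\{0\}$, so we may take both to be positive definite, and their degrees are even. Each factor has a multiplier whose degree is even and at least two less than its own. For a quadratic factor this is the constant $1$, and for any other factor it is given by induction. The product of the two multipliers, times a suitable even power of $x$, is a multiplier of $p$ of degree $2m-4$.

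Now let $p$ be p.s.d. For $j\geq1$, the positive definite form $p+\frac1j(x^2+y^2+z^2)^m$ has a multiplier $q_j\in H_{2m-4}$, which we scale to have norm $1$. A subsequence converges to some $q\ne0$. Then $pq$ is a s.o.s., since the s.o.s. form a closed set. Moreover $q\ge0$ on the dense set where $p>0$, so $q$ is p.s.d.

It follows that the system

$$v_d^TGv_d\in pH_{d-2},\qquad \operatorname{Tr}G=1,\qquad G\succeq0 \tag{6}$$

is feasible. Its first condition consists of at most $\dim H_{2d}$ linear equations, so (6) is a system of LMIs of dimensions $O(m^2)$. For any solution $G$, the form $q=v_d^TGv_d/p$ is a multiplier, and it is p.s.d. by the same density argument. $\square$

This also completes the proof of Theorem 1. The resulting procedure is as follows.

**Algorithm 1.** Decomposing a ternary form with one system of LMIs.

```
INPUT: a ternary form p of degree 2m
e := floor((m-1)^2 / 4)
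if (2) is infeasible then report that p is not p.s.d. and stop
take any solution (A, B) of (2)
factor A and B to obtain D = sum a_i^2 and pD = sum b_j^2
OUTPUT: the decomposition (3)
```

## 4. Discussion

The earlier convexity proofs need considerable preparation before they can count eigenvalues.

* In [2], the functional is moved to an extreme ray of a section of the dual cone, and its kernel is shown to have no common zero with $p$. Bertini's theorem then supplies a transversal intersection, on which the functional is expanded in point evaluations [2, Sections 5 and 6]. The main tool of that paper is an inequality derived from Cayley–Bacharach duality. The quartic case is taken from [8].
* In [4], the reduction to a finite set of points rests on a Bertini theorem for separating functionals, and the count uses the uniform position property [4, Section 3].
* In [3], a generic functional is made to drop rank by adding a complex point evaluation. A study of the manifold of corank one forms, together with Bertini's theorem, leads to a bound on the number of point evaluations in a typical functional. This in turn bounds the number of positive eigenvalues [3, Sections 2–4].

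The papers [3,4] prove much more than Theorem 2, and the count behind (5) is essentially the one in [3]. The simplification here is that identity (4) holds for every $h$ coprime to $p$, however the two curves meet. The separating functional can therefore be used as it comes, and $h$ can be any nonzero vector in an orthogonal complement.

Quartics need no separate treatment. For $m=2$ the multiplier is a positive constant, and (5) is the familiar count by which five points lie on a conic. If one tries for a multiplier of degree $2m-6$, then $\deg p=d+3$, and the count fails by exactly one, since $d(d+3)/2+1=\dim H_d$. Motzkin's sextic shows that it has to fail for $m=3$.

On the algorithmic side, it is standard that a degree bound for a s.o.s. multiplier gives a single semidefinite program; see [4, Section 1]. The trace normalization makes the relative interior solutions required in [6] unnecessary for obtaining (1). If smaller systems are preferred, the induction in Section 1 can be carried out with $\lfloor m/2\rfloor$ systems of type (6), each of dimensions $O(m^2)$. This is essentially the algorithm of [6]. It lowers the degree $2m$ by four at each step, and so takes about $m/2$ steps rather than $m/4$. The single system (2) does meet the stated count.

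As in [6], we treat the exact solution of a system of LMIs as a basic operation, and we claim no polynomial bound on the bit complexity. We also do not recover Hilbert's refinement that $q$ can be chosen to make $pq$ a sum of three squares. That refinement is not part of the theorem of de Klerk and Pasechnik.
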